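\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm,paralist}

\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\abs}[1]{|#1|}
\newcommand{\avg}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Convergence Proof for the Non-Uniform Physarum Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karrenbauer, Kolev, and Mehlhorn showed that the non-uniform Physarum dynamics
\[ \dot{x}_e = a_e(x,t)\,(\abs{q_e} - x_e) \]
converges, and that it solves the weighted basis pursuit problem when the reactivities $a_e$ depend only on time and satisfy a monotonicity condition. We give a short, self-contained proof of their theorem. A single inequality yields the description of the fixed points, the convergence, and the optimality of the limit. No invariance principle, polyhedral decomposition, or determinant bound is needed. For optimality it suffices that the reactivities converge along the trajectory, so they may also depend on the state. The same argument applies to Bonifaci's refined model.
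\end{abstract}

\section{Introduction}

The Physarum dynamics describes how a slime mold adapts the width of its tubes to the flow that they carry. It can be viewed as an analog algorithm for the \emph{weighted basis pursuit problem}
\begin{equation}\label{LP}
\text{minimize } c^T x \text{ subject to } Af = b \text{ and } \abs{f} \le x.
\end{equation}
Here $c \in \R^m_{>0}$, $b \in \R^n$, and $A \in \R^{n \times m}$ has rank $n$. The column indices $e$ are called edges, and $A_e$ is the column of edge $e$. A vector $f$ is \emph{feasible} if $Af = b$. It is \emph{basic} if, in addition, the columns $A_e$ with $e \in \supp(f)$ are linearly independent. We write $\cost(f) = \sum_e c_e \abs{f_e}$; this is a norm on $\R^m$. As in~\cite{KKM}, we assume that distinct basic vectors have distinct costs. Then~\eqref{LP} has a unique optimum $(f^*,x^*)$, with $x^* = \abs{f^*}$; see Lemma~\ref{basic}.

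A \emph{state} is a vector $x \ge 0$ whose support contains the support of some feasible vector. Every $x > 0$ is a state. The \emph{flow} $q = q(x)$ is the unique minimizer of the energy $\sum_e (c_e/x_e) f_e^2$ over the feasible $f$ with $\supp(f) \subseteq \supp(x)$. Sums that involve division by $x_e$ always run over $\supp(x)$. The \emph{non-uniform Physarum dynamics} with reactivities $a_e: \R^m_{\ge 0} \times [0,\infty) \to \R$ is
\begin{equation}\label{NUPD}
\dot{x}_e = a_e(x,t)\,(\abs{q_e} - x_e).
\end{equation}
In Section~\ref{Proofs}, we give a new proof of the main theorem of Karrenbauer, Kolev, and Mehlhorn~\cite[Theorem~2]{KKM}, with a weaker hypothesis in its last part.

\begin{theorem}\label{main}
Let $x(0) > 0$, and let each $a_e$ be locally Lipschitz with $0 \le a_e \le C$ for a constant $C$.
\begin{compactenum}[(a)]
\item There is exactly one solution of~\eqref{NUPD}. It exists and is positive for all $t \ge 0$.
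\item Along this solution, the function
\[ L(x) = \sum_e (c_e/x_e) q_e^2 + \sum_e c_e x_e \]
satisfies $\dot{L} \le 0$. Equality holds precisely when every edge has $a_e(x,t) = 0$, $x_e = 0$, or $\abs{q_e} = x_e$.
\end{compactenum}
Suppose further that $a_e \ge \epsilon$ for all $e$ and a constant $\epsilon > 0$.
\begin{compactenum}[(a)]
\setcounter{enumi}{2}
\item The fixed points of~\eqref{NUPD} are exactly the vectors $\abs{f}$ with $f$ basic.
\item Both $x(t)$ and $\abs{q(t)}$ converge to the same fixed point.
\item If $\lim_{t \to \infty} a_e(x(t),t)$ exists for every $e$, then this fixed point is $x^*$.
\end{compactenum}
\end{theorem}

In~\cite{KKM}, part (e) concerns reactivities that depend only on $t$. It is stated there for $\dot{a}_e \le 0$ and proved for $\dot{a}_e \ge 0$. Bounded monotone functions converge, so Theorem~\ref{main} contains both versions. By (d) and continuity, part (e) also covers all reactivities that depend only on $x$. This partly answers the first open problem of~\cite{KKM}.

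The idea of the proof is as follows. Call $\lambda_e = \abs{q_e}/x_e$ the \emph{load} of edge $e$. In every state, $q$ is an exact solution of basis pursuit on $\supp(x)$ for the modified costs $\lambda_e c_e$. Lemma~\ref{key} expresses this as an inequality for $L$, and we use that inequality three times.
\begin{compactitem}
\item At a fixed point, the loads equal $1$ on the support. This gives (c).
\item At suitable times, the loads tend to $1$ on the surviving edges. This gives (d).
\item Under the hypothesis of (e), every load is at most $1$ on time average. This gives (e).
\end{compactitem}

Section~\ref{Background} discusses earlier proofs and what we take from them. Section~\ref{Proofs} contains the proof. Section~\ref{Refined} carries it over to nonlinear response functions, and Section~\ref{Open} lists two questions.

\section{Background}\label{Background}

\subsection{From Shortest Paths to Basis Pursuit}

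Nakagaki, Yamada, and T\'oth~\cite{NYT} observed that Physarum polycephalum finds shortest paths in a maze. Tero, Kobayashi, and Nakagaki~\cite{TKN} modeled this by~\eqref{NUPD} with $a_e = 1$. Edge-dependent rates were introduced in~\cite{NIU} to account for uneven lighting. For $a_e = 1$, convergence to the shortest path was proved in~\cite{BMV}, and Bonifaci~\cite{Bon13} gave a shorter proof under additional assumptions. Becker et al.~\cite{BBKKM} extended both arguments to~\eqref{LP}.

\subsection{Earlier Proofs}

The proof in~\cite{KKM} follows the plan of~\cite{Bon13} and~\cite[Section~2]{BBKKM}. It bounds the trajectory by a subdeterminant estimate for $q$, classifies the fixed points by the finite basis theorem for polyhedra, and computes $\dot{L}$ by differentiating the equations for the node potentials. It then obtains convergence from LaSalle's invariance principle. Finally, it excludes non-optimal limits with a time-dependent logarithmic barrier, whose derivative is the source of the monotonicity assumption. The appeal to LaSalle's principle needs care: the system is not autonomous, and its limit usually lies on the boundary of the orthant, where the equations for the potentials may be singular.

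The later paper~\cite{Multi} uses a similar plan for a multi-commodity version of the autonomous model of Section~\ref{Refined}. It derives optimality, without the linear lower bound on the response functions assumed there, from convergence of the potentials. A limit state with fewer than $n$ edges does not determine the potentials, and we do not use this step.

Our proof avoids these tools. It takes limits only in an inequality between positive states, so it needs no continuity of $q$ or $L$ at the boundary. Moreover, it deduces (e) without using (c) or (d).

Several ingredients are known. The function $L$ is due to Facca, Daneri, Cardin, and Putti~\cite{FDCP}. Its derivative in the uniform case, and its use for bounding the trajectory, appear in~\cite{FCP}. The bound $L \ge 2\,\cost(q)$ is in~\cite{FCP,BonL}. The barrier argument of~\cite{BBKKM,KKM} contains inequality~\eqref{energy} below for $f = f^*$, and it exploits that $\ln x_e$ is bounded above; our time average is a form of this idea. Ito et al.~\cite{IJNT} interpret $\lambda_e \le 1$ as dual feasibility. Estimates related to the upper bound in Lemma~\ref{key} occur in the analysis of mirror descent~\cite{BonL} and of the directed dynamics with constant reactivities~\cite{FKKM}. Lemma~\ref{basic} is the usual support reduction argument of linear programming.

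\section{The Proof of Theorem~\ref{main}}\label{Proofs}

We quote only the basic existence theorem for differential equations~\cite[Chapter~II]{Hartman}. Let $U$ be open and let $F$ be continuous on $U \times [0,\infty)$. Then $\dot{x} = F(x,t)$ has a maximal solution from each $x(0) \in U$, and it is unique if $F$ is locally Lipschitz. A maximal solution with bounded domain leaves every compact subset of $U$.

\subsection{Preliminaries}

Among the feasible vectors supported in $\supp(x)$, the flow is characterized by the first-order condition
\begin{equation}\label{orth}
\sum_e (c_e/x_e)\, q_e v_e = 0 \quad \text{whenever } Av = 0 \text{ and } \supp(v) \subseteq \supp(x).
\end{equation}
For $x > 0$ and $W = \mathrm{diag}(x_e/c_e)$, the vector $W A^T (A W A^T)^{-1} b$ is feasible and satisfies~\eqref{orth}. Hence $q$ is a smooth function of $x > 0$.

We measure the mismatch between flow and state by
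\[ \Delta = \cost(\abs{q} - x) = \sum_e c_e x_e \abs{\lambda_e - 1}
\qquad\text{and}\qquad G = \sum_e c_e x_e (\lambda_e - 1)^2. \]
The Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\Delta^2 \le (c^T x)\, G \le L\, G.
\end{equation}

\begin{lemma}\label{key}
For every state $x$ and every feasible $f$ with $\supp(f) \subseteq \supp(x)$,
\[ 2\,\cost(q) + G \;=\; L \;\le\; 2\Delta + 2 \sum_e \lambda_e c_e \abs{f_e}. \]
\end{lemma}
\begin{proof}
For every real $\lambda$ we have
\[ 2\lambda + (\lambda - 1)^2 \;=\; \lambda^2 + 1 \;\le\; 2\abs{\lambda - 1} + 2\lambda^2, \]
because $2(1 - \lambda) + 2\lambda^2$ exceeds $\lambda^2 + 1$ by $(\lambda - 1)^2$. Put $\lambda = \lambda_e$, multiply by $c_e x_e$, and sum over $e$. It remains to note that, by~\eqref{orth} with $v = f - q$,
\begin{equation}\label{energy}
\sum_e c_e x_e \lambda_e^2 = \sum_e (c_e/x_e)\, q_e^2 = \sum_e (c_e/x_e)\, q_e f_e \le \sum_e \lambda_e c_e \abs{f_e}.
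\end{equation}
\end{proof}

\subsection{Existence and the Lyapunov Function}\label{Existence}

\begin{proof}[Proof of (a) and (b)]
The right-hand side of~\eqref{NUPD} is locally Lipschitz for $x > 0$. So there is a unique maximal positive solution, defined on some interval $[0,T)$. Since $A\dot{q} = 0$, condition~\eqref{orth} shows that the terms containing $\dot{q}$ contribute nothing to $\dot{L}$. Thus
\begin{equation}\label{chain}
\dot{L} = \sum_e c_e (1 - \lambda_e^2)\, \dot{x}_e.
\end{equation}
Substituting $\dot{x}_e = a_e x_e (\lambda_e - 1)$ gives
\begin{equation}\label{Ldot}
\dot{L} = - \sum_e a_e c_e x_e (\lambda_e + 1)(\lambda_e - 1)^2,
\end{equation}
which proves (b). Let $L_0 = L(x(0))$. From $\dot{x}_e \ge -C x_e$ and $L \le L_0$ we get
\[ x_e(0) \exp(-Ct) \le x_e(t) \le L_0/c_e. \]
If $T$ were finite, the solution would stay in a compact subset of $\R^m_{>0}$. Hence $T = \infty$.
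\end{proof}

\subsection{Fixed Points}

\begin{lemma}\label{basic}
Let $S$ be a set of edges. Every vector of minimum cost among the feasible vectors supported in $S$ is basic.
\end{lemma}
\begin{proof}
Otherwise, choose a non-basic minimizer $f$ of minimal support. There is a $v \ne 0$ with $Av = 0$ and $\supp(v) \subseteq \supp(f)$. The numbers $s$ with $f_e(f_e + s v_e) \ge 0$ for all $e$ form a closed interval with $0$ in its interior. On this interval, $\cost(f + sv)$ is affine in $s$ and minimal at $0$, so it is constant. As $\cost$ is a norm, the interval is bounded. Its endpoints give two distinct minimizers with smaller support than $f$. They are basic by the choice of $f$ and have the same cost, a contradiction.
\end{proof}

\begin{proof}[Proof of (c)]
Since $a_e > 0$, a state is a fixed point exactly when $\abs{q} = x$. If $f$ is basic, it is the only feasible vector supported in $\supp(f)$. So $q(\abs{f}) = f$, and $\abs{f}$ is a fixed point.

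Conversely, let $\abs{q} = x$. Then $\Delta = 0$, and $\lambda_e = 1$ on $\supp(x)$. Lemma~\ref{key} gives $\cost(q) \le \cost(f)$ for every feasible $f$ supported in $\supp(x)$. By Lemma~\ref{basic}, $q$ is basic.
\end{proof}

\subsection{Convergence}\label{Convergence}

By (b), $L$ decreases to a limit $L_\infty \ge 0$. By Lemma~\ref{key}, $\cost(q) \le L_0/2$, so $q(t)$ is bounded. Now assume $a_e \ge \epsilon$. Then $\dot{L} \le -\epsilon G$ by~\eqref{Ldot}, and~\eqref{CS} gives $\int_0^\infty \Delta^2\,dt \le L_0^2/\epsilon$. Since $\cost(\dot{x}) \le C\Delta$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{settle}
\int_k^{k+1} \bigl(\Delta + \cost(\dot{x})\bigr)\,dt \to 0 \qquad (k \to \infty).
\end{equation}

\begin{proof}[Proof of (d)]
By~\eqref{settle}, there are times $t_k \in [k,k+1]$ with $\Delta(t_k) \to 0$. Let $z$ be a limit point of the sequence $q(t_k)$; it is feasible. Along the corresponding subsequence, $x \to \abs{z}$, and hence $\lambda_e \to 1$ for $e \in \supp(z)$. Passing to the limit in Lemma~\ref{key} gives
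\[ \cost(z) \le L_\infty/2 \le \cost(f) \quad \text{for every feasible $f$ supported in } \supp(z). \]
So $z$ is basic by Lemma~\ref{basic}, and the choice $f = z$ shows that $\cost(z) = L_\infty/2$. Only one basic vector has this cost. Therefore $q(t_k) \to z$ and $x(t_k) \to \abs{z}$ along the whole sequence. By~\eqref{settle}, the distance traveled by $x$ during $[k,k+1]$ tends to $0$, so $x(t) \to \abs{z}$.

For $e \notin \supp(z)$ we have $c_e q_e^2 \le L_0 x_e \to 0$. Every limit point of $q(t)$ is thus feasible and supported in $\supp(z)$, and so equals the basic vector $z$. Hence $q(t) \to z$. By (c), $\abs{z}$ is a fixed point.
\end{proof}

\begin{proof}[Proof of (e)]
Write $\avg{h} = \limsup_{T \to \infty} \frac{1}{T} \int_0^T h\,dt$. Fix an edge $e$, let $\alpha \ge \epsilon$ be the limit of its reactivity, and let $0 < \eta < \alpha$. Since $\lambda_e \ge 0$, for all large $t$ we have
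\[ \frac{d}{dt} \ln x_e = a_e \lambda_e - a_e \ge (\alpha - \eta)\lambda_e - (\alpha + \eta). \]
As $\ln x_e$ is bounded above, integration gives $\avg{\lambda_e} \le (\alpha + \eta)/(\alpha - \eta)$. Letting $\eta \to 0$, we obtain
\begin{equation}\label{load}
\avg{\lambda_e} \le 1 \quad \text{for every edge } e.
\end{equation}

Now average Lemma~\ref{key} over time, with $f = f^*$. Since $\avg{\Delta} = 0$ by~\eqref{settle}, we get
\[ L_\infty \le 2 \sum_e \avg{\lambda_e}\, c_e \abs{f^*_e} \le 2\,\cost(f^*). \]
On the other hand, $L = 2\,\cost(q) + G$, where $\cost(q) \ge \cost(f^*)$ and $G \ge 0$. Hence $\cost(q) \to \cost(f^*)$ and $G \to 0$. The first limit implies $q \to f^*$, because $q$ is bounded and the optimum is unique. The second implies $\Delta \to 0$ by~\eqref{CS}, and so $x \to \abs{f^*} = x^*$.
\end{proof}

This completes the proof of Theorem~\ref{main}. The argument for (e) used only that the optimum is unique; the other basic vectors need not have distinct costs for it.

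\section{Bonifaci's Refined Model}\label{Refined}

The second dynamics treated in~\cite{KKM} goes back to Bonifaci~\cite{Bon17}:
\begin{equation}\label{RD}
\dot{x}_e = x_e \bigl(g_e(\lambda_e) - 1\bigr),
\end{equation}
with $\dot{x}_e = 0$ when $x_e = 0$. The convergence proofs above depend on the dynamics only through the monotonicity of $L$, property~\eqref{settle}, and, for optimality, property~\eqref{load}. These are easy to check for~\eqref{RD}.

\begin{theorem}\label{second}
Let $x(0) > 0$, and let each $g_e: \R_{\ge 0} \to \R_{\ge 0}$ be continuous and strictly increasing with $g_e(1) = 1$.
\begin{compactenum}[(a)]
\item There is a positive solution of~\eqref{RD} on $[0,\infty)$. It is unique if the $g_e$ are locally Lipschitz.
\item The fixed points are exactly the vectors $\abs{f}$ with $f$ basic.
\item Along every solution $\dot{L} \le 0$, with equality precisely at fixed points.
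\item Along every solution, $x(t)$ and $\abs{q(t)}$ converge to the same fixed point.
\item This fixed point is $x^*$ if there are $\alpha_e > 0$ with $g_e(y) \ge 1 + \alpha_e (y - 1)$ for all $e$ and $y$.
\end{compactenum}
\end{theorem}

Theorem~3 of~\cite{KKM} assumes differentiable $g_e$ and a common value of the $\alpha_e$. It asserts uniqueness for all differentiable $g_e$, whereas we claim it only in the locally Lipschitz case.

\begin{proof}
The fixed points are again the states with $\abs{q} = x$, which gives (b). Since $\dot{x}_e$ has the sign of $\lambda_e - 1$, equation~\eqref{chain} becomes
\[ \dot{L} = -\sum_e c_e \abs{\lambda_e^2 - 1}\,\abs{\dot{x}_e}. \]
This gives (c). Together with $\dot{x}_e \ge -x_e$, it gives (a) as in Section~\ref{Existence}.

For every $\eta > 0$ there is a $K > 0$ such that, for all $e$ and all $y \ge 0$,
\[ \abs{y - 1} + \abs{g_e(y) - 1} \le \eta + K\,\abs{y - 1}\,\abs{g_e(y) - 1}. \]
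Indeed, the left side is at most $\eta$ in a neighborhood of $1$, and outside it both summands are bounded away from $0$. Put $y = \lambda_e$, multiply by $c_e x_e$, and sum. Since $\abs{\lambda_e - 1} \le \abs{\lambda_e^2 - 1}$, we obtain $\Delta + \cost(\dot{x}) \le \eta L_0 - K \dot{L}$. As $L$ converges and $\eta$ is arbitrary, \eqref{settle} holds, and (d) follows.

Under the hypothesis of (e), $\frac{d}{dt} \ln x_e \ge \alpha_e (\lambda_e - 1)$. As $\ln x_e$ is bounded above, \eqref{load} holds, and (e) follows.
\end{proof}

\section{Open Problems}\label{Open}

We used the convergence of the reactivities only to prove~\eqref{load}. Can reactivities that oscillate forever within $[\epsilon,C]$ steer the dynamics to a non-optimal fixed point?

Lemma~\ref{key} holds in every state, however that state was reached. Does it lead to an equally short analysis of the Euler discretization of~\eqref{NUPD}, whose convergence is posed as a question in~\cite{KKM}?

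\end{document}
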